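\documentclass[runningheads,a4paper,envcountsame,envcountsect]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\let\saveendproof=\endproof
\def\endproof{\qed\saveendproof}
\newtheorem{obs}[theorem]{Observation}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}

\title{What a library of cut-generating functions is worth in branch and cut}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Libraries of cut-generating functions}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
For pure integer programs, a cut from a single-row Gomory--Johnson function
with $k$ pieces saves at most $k^{O(\log k)}$ branch-and-cut nodes, whatever
the dimension and the data. For mixed integer programs, every library of
functions with boundedly many rows and pieces is outperformed exponentially
by one further two-slope extreme function of a single row.
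\end{abstract}

\section{Introduction}

Half a century of research on the infinite group model of Gomory and
Johnson~\cite{gj1,gj2} has produced a long list of extreme cut-generating
functions. Few of them, apart from the Gomory mixed integer function, are used
by solvers. K\"oppe and Zhou~\cite{kz} showed that the list can be extended by
machine: their software helps to find parametric families of piecewise linear
functions and to prove them extreme. They envisaged a large library of such
families and left open what it would achieve. In particular, they asked
whether its diversity could be decisive for a branch-and-cut algorithm tuned
by machine learning. Cheng and Basu~\cite{cb} have since bounded the number of
samples needed to tune particular families.

We study the question that comes before any tuning: \emph{if every choice is
made perfectly, by how much can a library shrink a branch-and-cut tree?} We
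allow branching on arbitrary split disjunctions, arbitrary split cuts, and
library cuts from any row at any node. The answer depends on whether there are
continuous variables.

For pure integer programs, diversity buys little. We show that a cut from a
single-row function with $k$ pieces can be replaced by $k^{O(\log k)}$
branchings. The bound does not depend on the number of variables, their range,
or the size of the data. Thus even a library of all functions with
polynomially many pieces saves at most a quasi-polynomial factor. The bound is
sharp up to the power of $\log k$ in the exponent.

For mixed integer programs, diversity is indispensable. Take any finite
collection of families, each with a bounded number of rows and pieces. We
construct one two-slope extreme function of a single row whose cut cannot be
derived by finitely many cuts from the collection. On $n$ copies of that row,
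$n$ cuts from the new function prove optimality at the root. With the
collection and all split cuts, $2^{\Omega(n)}$ leaves are needed, however many
cuts are added. So single-row functions form an infinite hierarchy with
exponential gaps, and no bounded library of multi-row functions subsumes them.

Several ideas come from earlier work. Beame et al.~\cite{sp} showed that
branching on splits simulates Chv\'atal--Gomory cuts, and Basu et
al.~\cite{bcdj} compared branching and cutting systematically. Our recursion
on partial sums follows the quasi-polynomial refutations of linear equations
over finite fields in \cite{sp,dt,fleming}. The new difficulty is that the
partial sums of a tableau row are unbounded and matter only modulo~$1$, so one
cannot branch on them.

Cook, Kannan and Schrijver~\cite{cks} found a cut of infinite split rank. Such
cuts are studied in \cite{bcm,delpia}, and the example was extended to
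multi-branch splits and lattice cuts in \cite{lr,dg,dgm}. We use their
argument that some fractional point survives every cut. Those examples arise
from several rows, and we know of no earlier one that arises from a single
row. Lower bounds for trees with general disjunctions appear in
\cite{dt,ddm,gp}. Ours rests on a different, counting argument, and it
tolerates any number of cuts.

The results have limits. They concern the smallest tree and say nothing about
finding it. The mixed integer lower bound, like the example of~\cite{cks},
concerns exact proofs of optimality and does not apply when a positive gap is
tolerated. Whether $k^{O(\log k)}$ can be replaced by a polynomial remains
open.

\section{The Gomory--Johnson model inside branch and cut}

All programs, polyhedra and cuts are rational. A \emph{form} is a rational
affine function of the variables. It is \emph{integral} if it involves only
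integer variables and has integer coefficients and constant term. A system of
$m$ \emph{rows} of a polyhedron~$P$ is an identity
\begin{equation}\label{row}
x_0=-f+\sum_j r_j s_j+\sum_j r'_j c_j
\end{equation}
that holds on $P$, with $f,r_j,r'_j\in\Q^m$. Here $x_0$ is a vector of $m$
integral forms, the $s_j$ are integral forms, the $c_j$ are arbitrary forms,
and all $s_j$ and $c_j$ are nonnegative on~$P$. This covers tableau rows and
their integer combinations, including rows that involve earlier cuts and
branchings.

A \emph{cut-generating function} for $f$ is a subadditive, $\Z^m$-periodic
function $\pi\colon\R^m\to\R_+$ with $\pi(0)=0$ and $\pi(f)\ge1$. Put
$\psi(r)=\sup_{\varepsilon>0}\pi(\varepsilon r)/\varepsilon$. When the
$\psi(r'_j)$ are finite, $\pi$ generates the cut \cite{gj1,johnson}
\begin{equation}\label{cut}
\sum_j\pi(r_j)s_j+\sum_j\psi(r'_j)c_j\ge1 .
\end{equation}
Subtracting $\sum_j\lfloor r_j\rfloor s_j$ from $x_0$ leaves the cut
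unchanged, so we may assume $r_j\in[0,1)^m$. The function is \emph{minimal} if
also $\pi(x)+\pi(f-x)=1$ for all~$x$. A minimal function is \emph{extreme} if
it is not the midpoint of two distinct minimal functions. By the two-slope
theorem~\cite{gj2}, a continuous piecewise linear minimal function of one row
with only two slopes is extreme.

We say that $\pi$ has \emph{$k$ pieces} if $[0,1)^m$ can be partitioned into
$k$ sets, each described by finitely many strict or non-strict rational linear
inequalities, on each of which $\pi$ is a rational affine function.
Discontinuities are allowed. A \emph{library} is a set of such functions. It
is \emph{bounded} if there is a common bound on their numbers of rows and
pieces. Any finite collection of the parametric families treated in~\cite{kz},
taken at rational parameters, is a bounded library.

A \emph{branch-and-cut proof} of the bound $\beta$ for a minimization problem
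is a finite tree of polyhedra whose root is the linear relaxation. An inner
node $P$ either has one child, obtained by adding a cut, or two children
$P\cap\{g\le0\}$ and $P\cap\{g\ge1\}$, where $g$ is an integral form. The
second operation is a \emph{split}. On every leaf the objective must be at
least~$\beta$; empty leaves qualify. For $\beta=+\infty$ we obtain a proof of
infeasibility. The \emph{size} is the number of nodes.

A cut for $P$ has \emph{order at most $\ell$} if there are $\ell$ integral
forms such that the cut holds at every point of $P$ at which these forms take
integer values. These are essentially the lattice cuts of~\cite{dgm}. Split
cuts have order~$1$. Intersection cuts from $m$ rows have order at most~$m$,
also after strengthening by integer shifts of the~$r_j$. The next observation
is the interpolation idea of Gomory and Johnson.

\begin{obs}\label{ob:order}
Partition $[0,1)^m$ into nonempty convex sets $C_i$ on which $\pi$ is affine,
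and put
\[
z_i=\sum_{r_j\in C_i}s_j,\qquad
\sigma_i=\sum_{r_j\in C_i}r_js_j,\qquad
t_i=\sum_{r_j\in C_i}\pi(r_j)s_j .
\]
At every point of $P$ there are $\bar r_i\in C_i$ with
\begin{equation}\label{mean}
\sigma_i=z_i\bar r_i,\qquad t_i=z_i\,\pi(\bar r_i).
\end{equation}
Hence $t_i\ge\pi(\sigma_i)$ wherever $z_i$ is an integer, and a cut from an
$m$-row function with $k$ pieces has order at most $k+m$.
\end{obs}

\begin{proof}
Let $\bar r_i$ be the weighted mean $\sigma_i/z_i$, or any point of $C_i$ if
$z_i=0$. Suppose that all $z_i$ and $x_0$ are integers. We have
$\psi(r'_j)c_j\ge\pi(r'_jc_j)$, so by subadditivity the left side
of~\eqref{cut} is at least $\pi(x_0+f)\ge1$.
\end{proof}

We also use the flatness theorem, in the form due to Kannan and
Lov\'asz~\cite{kl}. There is a nondecreasing function $\omega(\ell)=O(\ell^2)$
such that, for every full-dimensional convex set in $\R^\ell$ without interior
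integer points, some nonzero integer linear function varies by at most
$\omega(\ell)$ on the set.

\section{Two theorems about libraries}

\begin{theorem}[Pure integer programs]\label{th:pure}
\begin{enumerate}[(i)]
\item Let $k\ge2$. Suppose that a branch-and-cut proof of size $S$ for a pure
integer program uses split cuts and cuts from single-row functions with at
most $k$ pieces. Then the same bound has a proof without cuts of size at most
$k^{O(\log k)}S$. The implied constant is absolute.
\item There is a constant $c>0$ with the following property for infinitely
many~$k$. Some $0/1$ program is proved infeasible by one cut from a single-row
extreme function with $k$ pieces, while every proof without cuts has size at
least $2^{(\log k)^c}$.
\end{enumerate}
\end{theorem}

For a program $I$, let $I^n$ consist of $n$ copies of $I$ on disjoint
variables, with the objectives added.

\begin{theorem}[Mixed integer programs]\label{th:mixed}
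For every $\ell\ge1$ there are a continuous two-slope extreme function $\pi$
of one row and a mixed integer program $I$ with the following properties. The
program has $O(\ell^4)$ variables, and its only constraints are one
row~\eqref{row}, nonnegativity and integrality. Let $W$ be its optimal value.
\begin{enumerate}[(i)]
\item Applying $\pi$ once to each row of $I^n$ proves the bound $nW$ at the
root.
\item No finite sequence of cuts of order at most $\ell$ proves the bound $W$
for~$I$.
\item Every branch-and-cut proof of the bound $nW$ for $I^n$ whose cuts have
order at most $\ell$ has at least $2^{\gamma n-1}$ leaves, where
$1/\gamma=O(\ell^4\log(\ell+1))$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $\mathcal L$ be a bounded library, with any number of rows.
\begin{enumerate}[(i)]
\item On pure integer programs, $\mathcal L$ reduces the size of the smallest
branch-and-cut proof by at most a constant factor.
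\item On a family of mixed integer programs, adding one two-slope extreme
function of a single row to $\mathcal L$ and the split cuts reduces that size
from $2^{\Omega(n)}$ to $n+1$.
\end{enumerate}
\end{corollary}

Part~(ii) follows from Observation~\ref{ob:order} and Theorem~\ref{th:mixed}.
The enlarged library is again bounded, so the statement can be iterated
indefinitely. Part~(i) is proved in the next section.

\section{Replacing one cut by branching}\label{s:pure}

In this section all variables are integer. A \emph{region} is a set described
by finitely many strict or non-strict rational linear inequalities. Besides
splits, we allow \emph{comparisons}, which divide a region into its parts
$\{g\le0\}$ and $\{g>0\}$ for an arbitrary form~$g$. A \emph{refutation} of a
region is a tree of splits and comparisons whose leaves are empty.

A comparison can be replaced by a split on an integral positive multiple
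of~$g$, which only makes the two parts smaller. So a refutation of a region
gives a refutation, by splits alone, of every polyhedron inside it.

Now let a proof add the cut $t\ge1$ to~$P$. We compare $t$ with $1$ instead,
and continue the old proof on $P\cap\{t\ge1\}$. It remains to refute
\[
X=P\cap\{t<1\}.
\]
This branching on the cut itself is what fails in the presence of continuous
variables.

For a split cut, one split refutes $X$. For a cut of order $\ell$ we can use
Lenstra's recursion~\cite{lenstra}. The image of $X$ under the $\ell$ forms
contains no integer point. It either lies in a rational hyperplane or
satisfies the flatness theorem. So some primitive integer combination of the
forms takes at most $\omega(\ell)+1$ integer values on~$X$. We split $X$
according to these values and recurse on $\ell-1$ forms. This gives at most
$(\omega(\ell)+3)^\ell$ leaves and proves Corollary~\ref{cor}(i).

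That bound is exponential in the number of pieces. To prove
Theorem~\ref{th:pure}(i), we refute $X$ with $k^{O(\log k)}$ leaves. We may
assume that the row has no terms $r'_jc_j$. Indeed, choose a positive integer
$N$ with $Nc_j$ integral and write $r'_jc_j=(r'_j/N)(Nc_j)$. Since
$N\pi(r'_j/N)\le\psi(r'_j)$, the cut only gets stronger, and a proof stays
valid when its polyhedra shrink.

\subsection{Many copies of one coefficient}

The function $\pi$ has at most $k$ breakpoints modulo~$1$. Put $B=(2k+1)^2$.
Call a reduced fraction $p/o$ an \emph{approximant} of $r\in\R$ if
\[
1\le o\le 2k+1\qquad\text{and}\qquad |or-p|\le\frac1{2k+2}.
\]
By Dirichlet's theorem every $r$ has one. Part~(iii) of the next lemma says
that $B$ copies of $r$ already pay for every shift by a multiple of $1/o$.

\begin{lemma}\label{le:copies}
Let $p/o$ be an approximant of $r$, and let $\delta=r-p/o$.
\begin{enumerate}[(i)]
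\item There is an open interval $J\subseteq(0,1)$ of length at least $1/(2k)$
on which $\pi\ge1/2$.
\item $|\delta|\le2\pi(r)$.
\item $\pi(u\delta+h)\le u\,\pi(r)$ for all real $u\ge B$ and all
$h\in\frac1o\Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\pi(x)+\pi(f-x)\ge1$, the set $\{\pi\ge1/2\}$ has measure at least
$1/2$ in $[0,1)$. Up to finitely many points, it is a union of at most $k$
intervals.

(ii) Let $\delta\ne0$. Since $o|\delta|<1/(2k)$, there is an integer $j\ge1$
with $jo|\delta|<1$ and $jo\delta\in J+\Z$. As $jor\equiv jo\delta\pmod 1$, we
get $1/2\le jo\,\pi(r)\le\pi(r)/|\delta|$.

(iii) Put $F(u)=\pi(u\delta+h)-u\pi(r)$. Choose $a\in\{0,\dots,o-1\}$ with
$ap/o\equiv h\pmod 1$, and let $u_j=a+jo$ for $j\ge0$. Then
$u_j\delta+h\equiv u_jr$, so $F(u_j)\le0$.

We claim that $F$ is affine on one of the $2k+1$ closed intervals
$[u_j,u_{j+1}]$ with $0\le j\le2k$. This is clear if $\delta=0$. Otherwise,
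$u\delta+h$ moves by less than $1$ as $u$ runs through these intervals. It
therefore meets at most $k$ breakpoints, and each of them affects at most two
intervals. This proves the claim.

So $F\le0$ on an interval $[u_j,u_j+o]$ with $u_j<B$. Finally,
$F(u+o)\le F(u)$ for all $u$, because $\pi(o\delta)=\pi(or)\le o\,\pi(r)$.
\end{proof}

Cut $[0,1)$ at the breakpoints of $\pi$ and at the points
$\bigl(p\pm\frac1{2k+2}\bigr)/o$ with $o\le2k+1$. This gives $L=O(k^2)$ sets
$C_i$, each a point or an open interval. On $C_i$ the function $\pi$ is
affine, and one fraction $p_i/o_i$ is an approximant of all its points. Define
$z_i,\sigma_i,t_i$ as in Observation~\ref{ob:order}, and put
\[
e_i=\sigma_i-z_i\,p_i/o_i .
\]
A set $S$ of indices as a subscript denotes a sum, as in
$t_S=\sum_{i\in S}t_i$. On $X$ we have $t_i\ge0$ and $\sum_it_i<1$. By
\eqref{mean} and Lemma~\ref{le:copies}(ii), $|e_i|\le2t_i<2$.

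\subsection{Proof of Theorem~\ref{th:pure}(i)}

\paragraph{Step 1: Find the large counts.}
We maintain a set $G$ of indices and the least common multiple $\mu$ of the
$o_i$ with $i\in G$. Initially $G=\emptyset$ and $\mu=1$. While $\mu\le2k$,
run through the indices $i$ with $o_i\nmid\mu$ and compare $z_i$ with $2B$. At
the first $i$ with $z_i\ge2B$, add $i$ to $G$ and start again. If there is no
such $i$, stop. Each restart at least doubles $\mu$, so this tree has at most
$(L+1)^{\log_2(4k)}$ leaves.

Fix a leaf and put $H=\frac1\mu\Z$. Modulo~$1$, every $h\in H$ is a sum of
elements $h_i\in\frac1{o_i}\Z$ with $i\in G$. Apply Lemma~\ref{le:copies}(iii)
to $\bar r_i$, once with $u=z_i$ and once with $u=z_i/2$, and sum over
$i\in G$. At every point of the leaf,
\begin{equation}\label{absorb}
\pi(e_G+h)\le t_G\quad\text{and}\quad\pi(e_G/2+h)\le t_G/2
\qquad\text{for all }h\in H .
\end{equation}
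If $\mu>2k$, some $h$ puts $e_G/2+h$ in $J$. This forces $t_G\ge1$, so the
leaf is empty. We may therefore assume that $\mu\le2k$, and that $z_i<2B$
whenever $o_i\nmid\mu$.

\paragraph{Step 2: Pass to the quotient by $H$.}
Put $\tau_i=e_i$ if $o_i\mid\mu$, and $\tau_i=\sigma_i$ otherwise. Then
$|\tau_i|\le2B$ on the leaf, and $\tau_G=e_G$. By~\eqref{row},
\[
\mu\Bigl(\sum_i\tau_i-f\Bigr)=\mu x_0-\sum_{o_i\mid\mu}\frac{\mu p_i}{o_i}\,z_i
\qquad\text{on }P .
\]
The right side is an integral form, and the left side varies by at most
$4\mu BL$ on the leaf. Splitting at its successive values gives $k^{O(1)}$
parts. On each nonempty part, $\sum_i\tau_i-f$ is a constant in~$H$.

Define
\[
\phi(x)=\min_{h\in H}\pi(x+h).
\]
This function is subadditive and $H$-periodic, and $0\le\phi\le\pi$. There are
at most $k\mu$ shifted breakpoints of $\pi$ per unit interval, and between
them $\phi$ is a minimum of $\mu$ affine functions. So $\phi$ has $O(k^3)$
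pieces per unit interval.

Call a subregion of the leaf \emph{bad for $S$} if $t_S<\phi(\tau_S)$ at all
of its points. Each of our parts is bad for $S_0=\{1,\dots,L\}\setminus G$. To
see this, fix a point and choose $h'\in H$ with
$\phi(\tau_{S_0})=\pi(\tau_{S_0}+h')$. Then $h=f-\tau_G-\tau_{S_0}-h'$ lies
in $H$, and \eqref{absorb} gives
\[
t_G+\phi(\tau_{S_0})\ge\pi(\tau_G+h)+\pi(\tau_{S_0}+h')\ge\pi(f)\ge1>t_G+t_{S_0}.
\]

\paragraph{Step 3: Halve the index set.}
Every $\tau_S$ lies in $[-2BL,2BL]$, where $\phi$ has at most $R=k^{O(1)}$
pieces. We claim that a region that is bad for a set $S$ with $|S|\le2^\nu$
has a refutation with at most $2(2R)^\nu$ leaves.

If $S=\emptyset$, the region is empty. Let $S=\{i\}$. At a point where $z_i$
is an integer we have $\tau_i\equiv\sigma_i\pmod H$, and so
$t_i\ge\pi(\sigma_i)\ge\phi(\tau_i)$. Hence the values of $z_i$ on the region
form an interval without integers, and one split refutes the region.

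For larger $S$, divide $S$ into halves $S'$ and $S''$. Use comparisons to
determine which piece of $\phi$ contains $\tau_{S'}$. On each of the at most
$R$ outcomes, $\phi(\tau_{S'})$ is a form, and we compare it with $t_{S'}$.
The side $t_{S'}<\phi(\tau_{S'})$ is bad for $S'$. On the other side,
\[
t_{S''}=t_S-t_{S'}<\phi(\tau_S)-\phi(\tau_{S'})\le\phi(\tau_{S''}),
\]
so that side is bad for $S''$. The claim follows by induction.

Take $\nu=\lceil\log_2L\rceil$. The three steps together refute $X$ with
$k^{O(\log k)}$ leaves. Doing this at every cut node proves
Theorem~\ref{th:pure}(i).\qed

\section{Building extreme functions from integer systems}

Both lower bounds need an extreme function that generates a prescribed cut.
The first lemma is a variant of the two-slope approximations in
\cite{bhm,kz2}. We give a direct proof that controls the slopes.

\begin{lemma}\label{le:twoslope}
Let $q$ be even, and let $x^*$ and $W>0$ be odd integers. Let
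$\eta\colon\Z/q\Z\to\Z_+$ be subadditive, with
\[
\eta(0)=0,\qquad\eta(\pm1)=1,\qquad\eta(x)\equiv x\pmod2,\qquad\eta(x^*)\ge W .
\]
Then there is a continuous extreme function $\pi$ for $f=x^*/q$, with $q$
pieces, such that $W\pi(x/q)\le\eta(x)$ for all $x\in\Z$. Its slopes are
$\pm q/W$, and $\psi(r)=q|r|/W$.
\end{lemma}

\begin{proof}
Let $\kappa(x)$ be the one of the two numbers $(W\pm1)/2$ that has the parity
of~$x$. Put $\eta'(x)=W-\eta(x^*-x)$, so that $\eta'\le\eta$. Let $\zeta(x)$
be the median of $\eta'(x)$, $\kappa(x)$ and $\eta(x)$.

All three functions have the parity of $x$ and change by at most $1$ from $x$
to $x+1$. Hence $\zeta$ has the parity of $x$ and changes by exactly~$1$.
Moreover,
\[
\eta'\le\zeta\le\eta,\qquad\zeta\ge\min\{\kappa,\eta\}\ge0,\qquad\zeta(0)=0 .
\]
Replacing $x$ by $x^*-x$ turns $(\eta',\kappa,\eta)$ into
$(W-\eta,W-\kappa,W-\eta')$. Therefore $\zeta(x)+\zeta(x^*-x)=W$.

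By this symmetry, subadditivity of $\zeta$ means that
$\zeta(x)+\zeta(y)+\zeta(z)\ge W$ whenever $x+y+z=x^*$. At every point, either
$\zeta=\eta$ or $\zeta\ge\kappa$. If $\zeta=\eta$ at two of the three points,
say $x$ and $y$, then
\[
\zeta(z)\ge\eta'(z)=W-\eta(x+y)\ge W-\zeta(x)-\zeta(y).
\]
Otherwise $\zeta\ge(W-1)/2$ at two of them. The sum is then at least $W-1$,
and it is odd, so it is at least~$W$.

Let $\pi$ interpolate the values $\pi(x/q)=\zeta(x)/W$ linearly. The lines on
which $x$, $y$ or $x+y$ lies in $\frac1q\Z$ cut the plane into triangles with
vertices in $\frac1q\Z^2$. On each triangle $\pi(x)+\pi(y)-\pi(x+y)$ is
affine, so $\pi$ is subadditive. It is symmetric, hence minimal, and the
two-slope theorem applies. Finally $\zeta(\pm1)=1$, which gives the formula
for~$\psi$.
\end{proof}

The second lemma packs a system of equations into the digits of one row. This
is a classical device, used for cutting plane proofs in~\cite{fhl}.

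\begin{lemma}\label{le:pack}
Let $As=b$ be a system of $\rho$ integer equations, one of which is
$\sum_js_j=D$ with $D\ge1$. Let $\lambda(s)=\sum_j\lambda_js_j-\lambda_0$,
where the $\lambda_j$ are even and $\lambda_0$ is odd. Let $E>0$ be odd, and
suppose that $|\lambda(s)|\ge E$ for every nonnegative integer solution of
$As=b$. Put $W=(E+1)D+E$.

Let $K$ be an even integer that exceeds both $W+|\lambda(s)|$ and
$\|As-b\|_\infty$ for all $s\ge0$ with $\sum_js_j\le D$, and put
$q=K^{\rho+1}$. Then there is a continuous two-slope extreme function with $q$
pieces whose cut for the row
\begin{equation}\label{packed}
x_0=\frac1q\Bigl(\lambda(s)+\sum_{i=1}^{\rho}K^i(As-b)_i+c^+-c^-\Bigr)
\end{equation}
implies, for $s\ge0$, the inequality
\begin{equation}\label{goal}
(E+1)\sum_js_j+c^++c^-\ge W .
\end{equation}
\end{lemma}

\begin{proof}
Write the row as $qx_0=-x^*+\sum_ja_js_j+c^+-c^-$. The $a_j$ are even, and
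$x^*$ is odd. Define
\[
\eta(x)=\min\Bigl\{(E+1)\sum_js_j+|e|\ :\ s_j\in\Z_+,\ e\in\Z,\
\sum_ja_js_j+e\equiv x\pmod q\Bigr\}.
\]
This function is subadditive, with $\eta(0)=0$, $\eta(\pm1)=1$,
$\eta(x)\equiv x\pmod2$ and $\eta(a_j)\le E+1$.

Suppose that $(s,e)$ represents $x^*$ at cost less than~$W$. Then
$\sum_js_j\le D$ and $|e|<W$, and
\[
\bigl(\lambda(s)+e\bigr)+\sum_{i=1}^\rho K^i(As-b)_i\equiv0\pmod{K^{\rho+1}}.
\]
All $\rho+1$ digits here are smaller than $K$ in absolute value, so they
vanish one after another. Thus $As=b$ and $|e|=|\lambda(s)|\ge E$. The cost is
then at least $W$, a contradiction.

So $\eta(x^*)\ge W$. Lemma~\ref{le:twoslope} gives a function with
$W\pi(a_j/q)\le E+1$ and $W\psi(\pm1/q)=1$, as required.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:pure}(ii).}
Gl\"aser and Pfetsch \cite[Theorem~5]{gp} give infeasible $0/1$ programs with
$N$ variables, for arbitrarily large $N$, for which every proof by splits has
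size $2^{\Omega(N^{1/7})}$. These programs have $N^{O(1)}$ inequalities, with
integer data of absolute value at most~$N$.

Let $s$ list the slacks of all inequalities, including the variable bounds.
Append one more form, nonnegative on the unit cube, that makes $\sum_js_j$ a
constant $D=N^{O(1)}$. The equations that express each $s_j$ through the
slacks of the bounds $x\ge0$ have no nonnegative integer solution. So
Lemma~\ref{le:pack} applies with $\lambda=-1$ and $E=3$, and we can take
$K=N^{O(1)}$.

The row~\eqref{packed} holds with the constant forms $x_0=0$, $c^+=1$ and
$c^-=0$. Inequality~\eqref{goal} then reads $4D+1\ge4D+3$, so the cut makes
the relaxation empty. The function has $k=q\le2^{N^{O(1)}}$ pieces.\qed

\section{One row that defeats a library}

We now prove Theorem~\ref{th:mixed}. Fix an odd prime $M>\omega(\ell)$ with
$M=O(\ell^2)$, and put $d=2M^2$. We write $[d]=\{1,\dots,d\}$.

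\subsection{The program and its optimal solutions}

Consider the following system in the variables $s=(y,w,v,u)\in\Z_+^{2d+2}$,
where $D=M^2+2M+d$:
\begin{equation}\label{system}
y_a+v=Mw_a\quad(a\in[d]),\qquad\sum_ay_a=M^2,\qquad\sum_js_j=D .
\end{equation}
Since $d>M^2$, every solution has some $y_a=0$, and so $M$ divides~$v$. Hence
$\lambda(s)=2v-M$ satisfies $|\lambda(s)|\ge M$.

Apply Lemma~\ref{le:pack} with $E=M$, and let $\pi$ be the resulting function.
The program $I$ minimizes the left side of~\eqref{goal} subject to the single
row~\eqref{packed}, with $x_0\in\Z$, $s\in\Z_+^{2d+2}$ and
$c^+,c^-\in\R_+$. The cut of $\pi$ proves the bound $W$.

For $a\in[d]$ and $p\in\{0,1\}$, consider the point
\begin{gather*}
y=M^2\mathbf e_a,\qquad w=M\mathbf e_a+p\mathbf 1,\qquad v=Mp,\qquad u=(d+M)(1-p),\\
x_0=0,\qquad c^+=M(1-p),\qquad c^-=Mp ,
\end{gather*}
where $\mathbf e_a$ is a unit vector and $\mathbf 1$ is the all-ones vector.
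It satisfies \eqref{system} and~\eqref{packed}, and its objective value
is~$W$. So $W$ is optimal, and Theorem~\ref{th:mixed}(i) follows.

Let $V$ be the set of these $2d$ points. We identify the set $V^n$ of optimal
solutions of $I^n$ with $[d]^n\times\{0,1\}^n$. We call $p\in\{0,1\}^n$ the
\emph{pattern} of the point $(a,p)$.

\begin{obs}\label{ob:forms}
On $V^n$, every integral form can be written as
\[
g(a,p)=\mathrm{const}+\sum_{i=1}^n\bigl(M\alpha_i(a_i)+\beta_ip_i\bigr),
\qquad\beta_i\equiv\sum_{a\in[d]}\alpha_i(a)\pmod M,
\]
with functions $\alpha_i\colon[d]\to\Z$ and integers $\beta_i$.
\end{obs}

\begin{proof}
In copy $i$, let $\alpha_i(a)$ be $M$ times the coefficient of $y_a$, plus the
coefficient of $w_a$. Since $M$ divides $d$, both sides of the congruence are
congruent to the sum of the coefficients of the $w_a$.
\end{proof}

\subsection{Wide sets survive cuts}

Call $T\subseteq V^n$ \emph{wide} if it contains two different patterns, and
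every integral form is either constant on $T$ or varies by at least $M$
on~$T$.

\begin{lemma}\label{le:survive}
In a branch-and-cut proof of the bound $nW$ for $I^n$ whose cuts have order at
most $\ell$, no leaf contains a wide set.
\end{lemma}

\begin{proof}
Suppose that a leaf contains a wide set $T$. Then so does every polyhedron on
the path to this leaf. Let $\Gamma$ be the projection of $\mathrm{conv}\,T$ to
the integer variables. Call a point \emph{low} if it projects into $\Gamma$
and has objective value less than $nW$. We show that every polyhedron on the
path contains a low point, which is a contradiction at the leaf.

At the root, take the midpoint of two points of $T$ whose patterns differ in
copy~$i$. In that copy it has $c^+=c^-=M/2$. Setting both to zero preserves
the row and gives a low point.

A branching inequality on the path holds on $T$ and involves only integer
variables. It therefore holds at every low point.

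Now let a cut be added to $P$, and let $g=(g_1,\dots,g_\ell)$ be the integral
forms that witness its order. We first find a point $\xi$ in the relative
interior of $\Gamma$ with $g(\xi)\in\Z^\ell$. The polytope $g(\Gamma)$ has
integer vertices. After an affine unimodular change of coordinates, its affine
hull is $\R^{\ell'}\times\{0\}$ for some $\ell'\le\ell$. If $\ell'=0$, any
$\xi$ will do. Otherwise, every nonzero integer linear function on
$\R^{\ell'}$ pulls back to an integral form that is not constant on~$T$. It
therefore varies by at least $M>\omega(\ell)$ on $g(\Gamma)$. By the flatness
theorem, $g(\Gamma)$ has an integer point in its relative interior. This point
is the image of a point $\xi$ in the relative interior of~$\Gamma$.

By induction, $P$ contains a low point, with projection $\bar\xi$. Write
$\xi=\varepsilon\bar\xi+(1-\varepsilon)\xi'$ with $\varepsilon>0$ and
$\xi'\in\Gamma$. Take the same convex combination of the low point and a point
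of $\mathrm{conv}\,T$ above~$\xi'$. The result is a low point of $P$ at which
$g$ is integer, so it satisfies the cut.
\end{proof}

For $n=1$, the set $V$ is itself wide. Indeed, use
Observation~\ref{ob:forms}. If $\alpha_1$ is not constant, the form varies by
at least~$M$. If $\alpha_1$ is constant, then $M$ divides $\beta_1$, because
$M$ divides~$d$. A proof without branching has a single leaf, which
contains~$V$. This proves Theorem~\ref{th:mixed}(ii).

\subsection{Dense sets contain wide sets}

Branching on forms that couple the copies can destroy the product structure
of~$V^n$. The next lemma shows that this does not help.

\begin{lemma}\label{le:dense}
Let $\gamma=1/(1+d\ln M)$. Every $T\subseteq V^n$ with
$|T|>2^{1-\gamma n}|V^n|$ contains a wide set.
\end{lemma}

\begin{proof}
Write $|T|=2\theta|V^n|$, so that $\theta>2^{-\gamma n}$. For a pattern $p$,
let $T_p=\{a\in[d]^n:(a,p)\in T\}$ be its fiber. Discard all patterns whose
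fiber has fewer than $\theta d^n$ elements. At least $\theta2^n$ patterns
remain.

Repeat the following step as long as possible. Choose an integral form that is
not constant on the current set but varies on it by less than~$M$. By
Observation~\ref{ob:forms}, its values on one fiber are congruent modulo~$M$,
so it is constant on every remaining fiber. It takes at most $M$ values. Keep
the level set that contains the most patterns. This retains at least a
fraction $1/M$ of the patterns, each with its whole fiber.

Suppose that $N$ steps have been made, with forms $g^1,\dots,g^N$ and
corresponding data $\alpha^j=(\alpha^j_i)_i$ and $\beta^j=(\beta^j_i)_i$. We
claim that
\begin{equation}\label{steps}
N\le d\ln(1/\theta).
\end{equation}

First, the vectors $\beta^1,\dots,\beta^N$ are linearly independent
modulo~$M$. This is because $g^j\equiv\mathrm{const}+\beta^j\cdot p\pmod M$,
and $g^j$ is non-constant modulo $M$ on a set where $g^1,\dots,g^{j-1}$ are
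constant.

Second, regard each $\alpha^j$ as an $n$-tuple of functions on $[d]$ modulo
constant functions. These tuples are linearly independent over~$\Q$. Otherwise
some combination with coprime integer coefficients has all its components
constant. Since $M$ divides $d$, Observation~\ref{ob:forms} shows that the
same combination of the $\beta^j$ vanishes modulo~$M$. This contradicts the
first point.

Let $U$ be the $N$-dimensional rational span of the tuples, and fix a
remaining pattern~$p$. For every $\alpha\in U$, the function
$\sum_i\alpha_i(a_i)$ is constant on~$T_p$. Let $U_i\subseteq U$ consist of
the tuples whose components after the $i$-th are constant, and put
$\rho_i=\dim U_i-\dim U_{i-1}$. Then $\sum_{i=1}^n\rho_i=N$.

Given $a_1,\dots,a_{i-1}$, membership in $T_p$ prescribes the values at $a_i$
of $\rho_i$ functions that are linearly independent modulo constants.
Subtracting the prescribed values gives $\rho_i$ independent functions on
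$[d]$ that vanish at all admissible~$a_i$. So at most $d-\rho_i$ values of
$a_i$ are admissible. Hence
\[
\theta\le\frac{|T_p|}{d^n}\le\prod_{i=1}^n\Bigl(1-\frac{\rho_i}d\Bigr)\le\exp(-N/d),
\]
which is~\eqref{steps}.

The process therefore stops. The number of patterns that remain is at least
\[
\theta\,2^nM^{-N}\ge2^n\theta^{1+d\ln M}>1 .
\]
The final set has two patterns and admits no further step, so it is wide.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:mixed}(iii).}
The points of $V^n$ are feasible for $I^n$, so each of them lies in a leaf of
the proof. By Lemmas \ref{le:survive} and~\ref{le:dense}, a leaf contains at
most a fraction $2^{1-\gamma n}$ of them. Hence there are at least
$2^{\gamma n-1}$ leaves. Finally,
$1/\gamma=1+2M^2\ln M=O(\ell^4\log(\ell+1))$.\qed

\end{document}
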